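# ERROR ESTIMATES OF SECOND ORDER IN THE MEAN FOR SEMI-INFINITE ELLIPTIC CONTROL PROBLEMS WITH ANALYTIC DATA AND ARBITRARY ACTIVE SETS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Semilinear elliptic control problems with finitely many control parameters and state constraints on a continuum of points are discretized by linear finite elements on quasi-uniform meshes of a convex polytope. The constraints are imposed on a least squares reconstruction of the discrete state. The data are assumed to be analytic in the state and the control, and near the constraint set also in space. For almost all feasible bounds, the optimal controls then converge with order $h^2$, both in the mean over the desired control and for almost every desired control. For $C^\infty$ data, every order below two is obtained. No second-order condition, linear independence, or structure of the active set is assumed. An example shows that nodal constraints yield only the order $h$.

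## 1. Introduction

This paper is concerned with the finite element error in semilinear elliptic control problems where the control is a vector and the state is constrained in a whole region. Such problems are semi-infinite programs, in general nonconvex, whose active points are not known in advance.

For constraints in finitely many given points, Merino, Tröltzsch and Vexler [13] proved the order $h^2|\log h|$ under linear independence of the active gradients and a strong second-order condition. They motivated this setting as a model for constraints in the whole domain, once the active points have been located. For linear-quadratic problems with a continuum of constraints, Merino, Neitzel and Tröltzsch [10, 11] obtained the order $h\sqrt{|\log h|}$. They recovered $h^2|\log h|$ under assumptions on the structure of the active set; see also [12]. This loss of a square root is familiar in semi-infinite programming, cf. [3, 17].

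Two questions remain. Can the second order be restored for a continuum of constraints? Can this be done without hypotheses on the unknown solution? We answer both in an averaged sense. Let $v$ be the desired control in a tracking functional, and let $\bar u(v)$ and $\bar u_h(v)$ be arbitrary global solutions of the continuous problem and of our discretization. For analytic data and almost all feasible bounds on the state, we prove
$$\int_V|\bar u(v)-\bar u_h(v)|\,dv\le C\,h^2$$
for every compact box $V$. For almost every $v$, the same order holds for all local solutions and all discrete stationary points. For $C^\infty$ data, the order is $h^{2-\delta}$ for every $\delta>0$. Certain families of desired states can take the place of the desired control. The active set may contain curves or degenerate contact points, and multipliers need not be unique. The mean value estimate appears to be new even for finitely many constraints.

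Our discretization imposes the constraints on a spline fitted to the piecewise linear state. The number of spline coefficients grows like the square root of the number of nodes. Some modification of the usual scheme is necessary: in a two-dimensional example, any $N$ linear constraints chosen independently of $v$ produce a mean error of at least $cN^{-1/2}$.

We need more smoothness than [11, 13], and we make no assertion for an individually prescribed $v$. The discrete problem is still semi-infinite, with a spline in place of the state.

Genericity of optimality conditions goes back to Spingarn and Rockafellar [16]; see [2, 6] for semialgebraic problems. Semi-infinite programs generically reduce to finite ones if all problem functions may be perturbed [9]. With the few parameters at our disposal this fails, cf. Example 3. Moreover, a generic stability result does not by itself bound the mean error, since its constants may blow up near exceptional parameters.

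We therefore argue differently. A continuous and a discrete solution together form an almost critical point of the *difference of two Lagrange functions*, at which this difference almost vanishes. The derivative of the difference with respect to $v$ is the error of the control. An inequality of Sard type bounds this derivative in $L^1$. Its proof uses o-minimal geometry [5] and Yomdin's method of piecewise polynomial approximation [20].

Section 2 contains the problem and the assumptions. The discretization and the main result, Theorem 2, are given in Section 3. Section 4 presents examples and lower bounds. The perturbation analysis for semi-infinite programs is carried out in Section 5.

## 2. Optimal control problem and regularity condition

**2.1. Definition of the problem and main assumptions.** For $v\in\mathbb R^p$ and $b\in\mathbb R^\ell$, the problem reads
$$(\mathrm{OCP}_v)\quad\begin{cases}\displaystyle\min_{u\in U_{ad}}J_v(y_u,u)=\int_\Omega\Big(L_0-\sum_{j=1}^pv_jL_j\Big)(x,y_u(x),u)\,dx\\ g_i(x,y_u(x))=b_i\quad\text{for }x\in K_i,\quad i=1,\dots,k,\\ g_i(x,y_u(x))\le b_i\quad\text{for all }x\in K_i,\quad i=k+1,\dots,\ell,\end{cases}$$
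where $y_u$ solves
$$Ay+d(x,y,u)=0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.\tag{2.1}$$
Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is the interior of a polytope with boundary $\Gamma$, and $U_{ad}\subset\mathbb R^m$ is a compact box. Polytopes are always compact and convex. The $K_i\subset\Omega$ are polytopes of any dimension, and single points for $i\le k$. The operator $Ay=-\operatorname{div}(a\nabla y)$ has a symmetric, uniformly positive definite, Lipschitz coefficient matrix.

**Notation:** We treat two cases at once. The class $C^\star$ means real analytic throughout, or $C^\infty$ throughout. Accordingly,
$$\theta=1\ \text{ in the analytic case},\qquad\theta\in(0,1)\text{ is arbitrary in the }C^\infty\text{ case}.\tag{2.2}$$
Constants $c,C$ may depend on the data and on $\theta$, but not on $h$ or $u$. The *carrier* of a point of a polytope is the face that contains it in its relative interior. We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$ and $Y=H^2(\Omega)\cap H_0^1(\Omega)\subset C(\bar\Omega)$.

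**Main assumptions:**

**(A.1)** (Smoothness in state and control) The mappings $(y,u)\mapsto d(\cdot,y,u)$ and $(y,u)\mapsto L_j(\cdot,y,u)$ are $C^\star$ from $\mathbb R^{1+m}$ to the bounded measurable functions on $\Omega$ with the supremum norm.

**(A.2)** (Monotonicity) We have $\partial_yd(x,y,u)\ge0$ for all $x,y$ and all $u$ in an open set $O\supset U_{ad}$.

**(A.3)** (Local smoothness in space) There is an open set $D\subset\Omega$ containing all $K_i$ such that $a$, $d$ and the $g_i$ are jointly $C^\star$ in all their variables for $x\in D$.

**Lemma 1.** *For each $u\in O$, equation (2.1) has a unique solution $y_u\in Y$. The mapping $u\mapsto y_u$ is $C^\star$ from $O$ to $Y$, and the function $(u,x)\mapsto y_u(x)$ is $C^\star$ on $O\times D$.*

*Proof.* Existence and uniqueness of a bounded weak solution are standard for monotone equations. Since $\Omega$ is convex, $A+c_0:Y\to L^2(\Omega)$ is an isomorphism for every bounded function $c_0\ge0$, see [8, Ch. 3]. In particular, $y_u\in Y$. By (A.1) and Taylor expansion, $(y,u)\mapsto d(\cdot,y(\cdot),u)$ is $C^\star$ from $Y\times O$ to $L^2(\Omega)$. The implicit function theorem gives the assertion on $u\mapsto y_u$.

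For the last assertion we use localized translations as in [7]. Fix $x_0\in D$ and $\chi\in C_c^\infty(D)$ with $\chi(x_0)=1$. For small $\zeta\in\mathbb R^n$, the map $T_\zeta(x)=x+\chi(x)\zeta$ is a diffeomorphism of $\Omega$. The function $y=y_u\circ T_\zeta$ is the unique solution in $Y$ of
$$-\operatorname{div}(a^\zeta\nabla y)+\det T_\zeta'\;d(T_\zeta(x),y,u)=0,\qquad a^\zeta=\det T'_\zeta\,(T'_\zeta)^{-1}(a\circ T_\zeta)(T'_\zeta)^{-\top}.$$
The parameter $\zeta$ enters only on $\operatorname{supp}\chi$. By (A.3), $\zeta\mapsto a^\zeta\in W^{1,\infty}$ is $C^\star$, and the left-hand side is a $C^\star$ function of $(y,u,\zeta)$ with values in $L^2(\Omega)$. Its $y$-derivative is invertible at $\zeta=0$. Hence $y(x_0)=y_u(x_0+\zeta)$ is $C^\star$ in $(u,\zeta)$. $\square$

Consequently, the functions
$$f(u)=\int_\Omega L_0(x,y_u,u)\,dx,\qquad\Phi_j(u)=\int_\Omega L_j(x,y_u,u)\,dx,\qquad G_i(u,x)=g_i(x,y_u(x))$$
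are $C^\star$. With $\Phi=(\Phi_1,\dots,\Phi_p)$, problem $(\mathrm{OCP}_v)$ becomes
$$(\mathrm P_v)\quad\begin{cases}\displaystyle\min_{u\in U_{ad}}f_v(u)=f(u)-v\cdot\Phi(u)\\ G_i(u,\cdot)=b_i\text{ on }K_i\ \ (i\le k),\qquad G_i(u,\cdot)\le b_i\text{ on }K_i\ \ (i>k).\end{cases}$$
The parameter $v$ has to act on all components of the control:

**(A.4)** We have $|u-w|\le C|\Phi(u)-\Phi(w)|$ for all $u,w\in U_{ad}$.

**Remark 1.** Up to a constant, $\frac12\|y-y_d\|_{L^2}^2+\frac\kappa2|u-u_d|^2$ with bounded $y_d$ has the form $J_v$ in two ways.

(a) If $\kappa>0$ and $v=u_d$, then $\Phi(u)=\kappa u$ and (A.4) is trivial.

(b) Let $\kappa\ge0$ and $y_d=y_d^0+\sum_{j\le p}v_j\psi_j$, where $\psi_j$ are the orthonormal Dirichlet eigenfunctions of $-\Delta$ with eigenvalues $\lambda_j$. Suppose that $d=d_0(x,y)-\sum_iu_ie_i(x)$, with $e_i$ linearly independent in $L^2(\Omega)$. Testing (2.1) with functions in $Y$ biorthogonal to the $e_i$, we find
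$$|u-w|\le c\|y_u-y_w\|_{L^2}\le c|\Phi(u)-\Phi(w)|+c\lambda_{p+1}^{-1/2}|u-w|$$
with $c$ independent of $p$. Thus (A.4) holds for large $p$.

**Remark 2.** An inequality constraint on all of $\bar\Omega$ is covered if $D=\Omega$, $g_i$ is continuous up to $\Gamma$, and $g_i(\cdot,0)<b_i$ on $\Gamma$. By uniform continuity, it is then inactive in a boundary strip of some width $\tau>0$ for all $u\in U_{ad}$. We may take the polytope $K_i=\{x\in\Omega:\operatorname{dist}(x,\Gamma)\ge\tau\}$.

**2.2. Regular bounds.** We use Robinson's constraint qualification, cf. [3], in the following form.

**Definition 1.** The vector $b$ is *regular* if, for every admissible $u$ and all signs $s_1,\dots,s_k\in\{\pm1\}$, $s_{k+1}=\dots=s_\ell=1$, there is $\hat u\in U_{ad}$ with
$$s_i\nabla_uG_i(u,x)\cdot(\hat u-u)<0\quad\text{for all }i\text{ and all }x\in K_i\text{ with }G_i(u,x)=b_i.$$

If $k=0$ and the $G_i$ are convex in $u$, the Slater condition implies regularity. In general, regularity follows for almost all $b$ by a known type of argument, cf. [1, 16]. We shall twice use a consequence of the minimax theorem: for a nonempty compact set $S\subset\mathbb R^m$,
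$$\max_{q\in S}q\cdot(w-u)\ge0\ \ \forall w\in U_{ad}\quad\Longrightarrow\quad\exists\,q\in\operatorname{conv}S:\ q\cdot(w-u)\ge0\ \ \forall w\in U_{ad}.\tag{2.3}$$

**Lemma 2.** *Almost every $b\in\mathbb R^\ell$ is regular.*

*Proof.* Suppose that the condition fails for $b$, $u$ and some signs. Apply (2.3) to the signed active gradients and write
$$q=\sum_{i\in I}c_i\sum_j\lambda_{ij}\nabla_uG_i(u,x_{ij}),\qquad I\ne\emptyset,\quad c_i\neq0,\quad\lambda_{ij}>0,\quad\sum_j\lambda_{ij}=1,$$
with finitely many active points $x_{ij}$. Consider the smooth mapping $\Theta=(\sum_j\lambda_{ij}G_i(u,x_{ij}))_{i\in I}$, where now $u$ and the $x_{ij}$ vary in the relative interiors of their carriers and the weights vary in open simplices.

At the given point, $\Theta=(b_i)_{i\in I}$ and the differential of $\sum c_i\Theta_i$ vanishes. Indeed, $q$ is orthogonal to the carrier of $u$, each $x_{ij}$ maximizes $G_i(u,\cdot)$ on $K_i$, and $G_i(u,x_{ij})$ does not depend on $j$. Thus $(b_i)_{i\in I}$ is a critical value of $\Theta$. There are countably many such mappings, all independent of $b$, and Sard's theorem applies. $\square$

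## 3. The discretized optimal control problem

**3.1. Finite element scheme and discretized problem.** We assume:

**(A.5)** The simplicial meshes $\mathcal T_h$ of $\Omega$, with mesh size $h$, are conforming, shape regular and quasi-uniform.

Let $Y_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions. By monotonicity, there is a unique $y_{h,u}\in Y_h$ with
$$(a\nabla y_{h,u},\nabla\eta_h)+(d(\cdot,y_{h,u},u),\eta_h)=0\qquad\forall\eta_h\in Y_h.\tag{3.1}$$
It depends smoothly on $u$ by the implicit function theorem. All integrals are assumed to be evaluated exactly.

To reconstruct the state, fix open sets with $\bigcup_iK_i\subset\Omega_1\Subset\Omega_0\Subset D$. Let $W_h$ be the space of $C^5$ tensor product splines of degree six on the grid $\sqrt h\,\mathbb Z^n$. Its restriction to $\Omega_0$ has dimension $O(h^{-n/2})$. Spline quasi-interpolation [15] gives
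$$\inf_{w\in W_h}\|\varphi-w\|_{H^3(\Omega_0)}\le c\,(\sqrt h)^4\|\chi\varphi\|_{C^7}=c\,h^2\|\chi\varphi\|_{C^7}\qquad\forall\varphi\in C^\infty(D),\tag{3.2}$$
where $\chi\in C_c^\infty(D)$ is fixed and equals one on $\Omega_0$.

For $s\in\{0,1\}$, let $R_s(y,r)$ be the minimizer of
$$\|w-y\|^2_{L^2(\Omega_s)}+\|Aw+r\|^2_{H^s(\Omega_s)},\qquad w\in W_h|_{\Omega_s}.$$
The operators $R_s$ are linear and independent of $u$. We define
$$w_{h,u}=R_0\big(y_{h,u},\,d(\cdot,y_{h,u},u)\big),\qquad\tilde y_{h,u}=R_1\big(y_{h,u},\,d(\cdot,w_{h,u},u)\big).\tag{3.3}$$
Smoothing of finite element solutions is classical [4], and least squares recovery involving the residual of the equation is used in [19].

The discretized problem $(\mathrm{OCP}_{v,h})$ has the objective $J_v(y_{h,u},u)$ and the constraints of $(\mathrm{OCP}_v)$ with $\tilde y_{h,u}$ in place of $y_u$. Accordingly, $f_h$ and $\Phi_h$ are defined with $y_{h,u}$, and $G_{h,i}(u,x)=g_i(x,\tilde y_{h,u}(x))$.

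**3.2. Improved $C^1$-error estimate.** A dot denotes the derivative with respect to any one component of $u$. We start from standard estimates, cf. [13], and include the short proof.

**Lemma 3.** *For small $h$ and all $u\in U_{ad}$,*
$$\|y_{h,u}\|_{L^\infty(\Omega)}\le C,\qquad\|y_u-y_{h,u}\|_{L^2(\Omega)}+\|\dot y_u-\dot y_{h,u}\|_{L^2(\Omega)}\le Ch^2.$$

*Proof.* We omit $u$ and $x$ from the notation. Truncate the state argument of $d$ at the level $1+\max_{u\in U_{ad}}\|y_u\|_{L^\infty}$, and let $y_h^*$ solve (3.1) with the truncated function. Then $y_h^*$ is the Ritz projection of $y$ for the operator $A+c_0$, where $c_0$ is a difference quotient with $0\le c_0\le C$.

The Aubin–Nitsche argument gives $\|y-y_h^*\|_{L^2}\le ch^2$. Interpolation and an inverse estimate give $\|y-y_h^*\|_{L^\infty}\le ch^{2-n/2}$. For small $h$ the truncation is therefore inactive, and $y_h^*=y_h$.

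Next, let $z_h$ be the Ritz projection of $\dot y\in Y$ for $A+\partial_yd(y_h)$, so that $\|\dot y-z_h\|_{L^2}\le ch^2$. The difference $z_h-\dot y_h$ solves the discrete equation for this operator with right-hand side
$$(\partial_yd(y_h)-\partial_yd(y))\,\dot y+\partial_ud(y_h)-\partial_ud(y).$$
This function is of order $h^2$ in $L^2(\Omega)$, and so is $z_h-\dot y_h$. $\square$

**Theorem 1.** *For every $\Omega'\Subset\Omega_1$, small $h$ and all $u\in U_{ad}$,*
$$\|y_u-\tilde y_{h,u}\|_{C^1(\bar\Omega')}+\|\dot y_u-\dot{\tilde y}_{h,u}\|_{C^1(\bar\Omega')}\le Ch^2.$$

*Proof.* (i) For $w=R_s(y,r)$, the pair $(w,Aw)$ is the orthogonal projection of $(y,-r)$ onto $\{(\eta,A\eta):\eta\in W_h\}$ in $L^2(\Omega_s)\times H^s(\Omega_s)$. Its distance from $(\varphi,A\varphi)$ is thus at most the distance of $(y,-r)$ from this pair plus the best approximation error. By (3.2) and interior elliptic regularity, we obtain for $\omega\Subset\Omega_s$
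$$\|R_s(y,r)-\varphi\|_{H^{s+2}(\omega)}\le c\big(\|y-\varphi\|_{L^2(\Omega_s)}+\|r+A\varphi\|_{H^s(\Omega_s)}+h^2\|\chi\varphi\|_{C^7}\big).\tag{3.4}$$
For $\varphi=y_u$ and $\varphi=\dot y_u$, the last norm is bounded on $U_{ad}$ by Lemma 1.

(ii) Put $d_1(x,y,z,u)=\partial_yd(x,y,u)z+\partial_ud(x,y,u)$. Then $A\dot y_u=-d_1(\cdot,y_u,\dot y_u,u)$, and by linearity of $R_s$,
$$\dot w_{h,u}=R_0\big(\dot y_{h,u},d_1(\cdot,y_{h,u},\dot y_{h,u},u)\big),\qquad\dot{\tilde y}_{h,u}=R_1\big(\dot y_{h,u},d_1(\cdot,w_{h,u},\dot w_{h,u},u)\big).$$
Lemma 3 and (3.4) with $s=0$ show that $w_{h,u}-y_u$ and $\dot w_{h,u}-\dot y_u$ are of order $h^2$ in $H^2_{loc}(\Omega_0)$. Since $n\le3$, the same holds in $H^1(\Omega_1)\cap L^\infty(\Omega_1)$.

(iii) By (A.3) and the chain rule, it follows that
$$\|d(\cdot,w_{h,u},u)+Ay_u\|_{H^1(\Omega_1)}+\|d_1(\cdot,w_{h,u},\dot w_{h,u},u)+A\dot y_u\|_{H^1(\Omega_1)}\le ch^2.$$
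Now (3.4) with $s=1$ and the embedding $H^3_{loc}\subset C^1$ complete the proof. $\square$

**3.3. Application to the optimal control problem.** Define
$$e_h(v)=\max\{|\bar u-\bar u_h|:\ \bar u\text{ solves }(\mathrm{OCP}_v)\text{ and }\bar u_h\text{ solves }(\mathrm{OCP}_{v,h})\text{ globally}\}.$$
The admissible sets are compact and independent of $v$. If they are nonempty, $e_h$ is therefore upper semicontinuous. A *stationary point* is an admissible control satisfying the Karush–Kuhn–Tucker conditions, which are written out in Definition 2 below. We state our main result here, although its proof rests on Section 5.

**Theorem 2.** *Assume (A.1)–(A.5), and let $\theta$ be as in (2.2). Let $b$ be regular, as almost every $b$ is, and suppose that an admissible control exists. Then $(\mathrm{OCP}_{v,h})$ is solvable for all small $h$, and the following holds.*

*(i) For every compact box $V\subset\mathbb R^p$ and small $h$,*
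$$\int_Ve_h(v)\,dv\le Ch^{2\theta}.$$

*(ii) There is a null set, independent of the meshes, such that for all $v$ outside it, $(\mathrm{OCP}_v)$ has finitely many stationary points and exactly one global solution. Moreover, for $h\le h_0(v)$,*

- *$e_h(v)\le C(v)h^{2\theta}$;*
- *every local solution of $(\mathrm{OCP}_v)$ is within $C(v)h^{2\theta}$ of a local solution of $(\mathrm{OCP}_{v,h})$;*
- *every stationary point of $(\mathrm{OCP}_{v,h})$ is within $C(v)h^{2\theta}$ of a stationary point of $(\mathrm{OCP}_v)$.*

*Proof.* By Lemma 3 and (A.1), $f-f_h$ and $\Phi-\Phi_h$ are of order $h^2$ in $C^1(U_{ad})$. By Theorem 1, $G_i-G_{h,i}$ and its first derivatives in $u$ and $x$ are of order $h^2$, uniformly on $U_{ad}\times K_i$. Since $K_i$ is convex, assumption (A.6) of Section 5 holds with $\alpha(h)=ch^2$. The assertions follow from Lemma 4 and Theorem 5. $\square$

**Remark 3.** For the *standard scheme*, which constrains $y_{h,u}$ itself, Theorem 2 holds with $h^\theta$ in place of $h^{2\theta}$.

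To see this, let $\varphi\in\{y_u,\dot y_u\}$, let $\varphi_h$ be its discrete counterpart, and let $\hat\varphi_h$ be its Ritz projection for $A$. The interior estimate of Schatz and Wahlbin [14] gives
$$\|\varphi-\hat\varphi_h\|_{W^{1,\infty}(\Omega_1)}\le c\min_{\eta_h\in Y_h}\|\varphi-\eta_h\|_{W^{1,\infty}(\Omega_0)}+c\|\varphi-\hat\varphi_h\|_{L^2(\Omega_0)}\le ch.$$
By Lemma 3, $\hat\varphi_h-\varphi_h$ is the finite element solution for a right-hand side of order $h^2$ in $L^2$. It is thus of order $h^2$ in $L^\infty$, and of order $h$ in $W^{1,\infty}$ by an inverse estimate. Hence (A.6) holds with $\alpha(h)=ch$.

## 4. Examples

All three examples belong to the analytic case.

**Example 1.** We show that the standard scheme is only of first order. Let $\Omega=(-1,1)^2$, $\phi(x)=(1-x_1^2)(1-x_2^2)$, $\nu(x)=(x_1,x_2,1)$ and $e_i=-\Delta(\phi\,\nu_i)$. Consider
$$(\mathrm E1)\quad\begin{cases}\displaystyle\min_{u\in[-3,3]^3}\tfrac12|u-v|^2\\ -\Delta y=\sum_{i=1}^3u_ie_i\text{ in }\Omega,\qquad y=0\text{ on }\Gamma,\qquad y\le1\text{ in }\bar\Omega.\end{cases}$$
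Remark 2 applies, and $u=0$ is a Slater point. Since $y_u=\phi\,u\cdot\nu$, the state constraint reads $u\cdot\nu(x)\le\psi(x):=1/\phi(x)$. From $\psi\ge1$ and $\nabla^2\log\psi\ge2I$ we get $\nabla^2\psi\ge2I$.

For $x\in Q=[-\frac12,\frac12]^2$, set
$$\pi(x)=\big(\nabla\psi(x),\ \psi(x)-x\cdot\nabla\psi(x)\big).$$
All components of $\pi(x)$ are bounded by $64/27<3$. By convexity of $\psi$, the control $\pi(x)$ is admissible and the constraint is active at $x$. Hence the solution for $v=\pi(x)+s\nu(x)$, $1\le s\le2$, is $\bar u(v)=\pi(x)$.

Let $V_0$ be the set of these $v$. The parametrization by $(x,s)$ is injective, because $v$ determines $\pi(x)$ and hence $x$. Its derivative is invertible: multiplying $\pi'(x)\xi+s(\xi,0)+\sigma\nu(x)=0$ by $\pi'(x)\xi$, which is orthogonal to $\nu(x)$, gives $\xi=0$ and then $\sigma=0$. Thus $V_0$ is compact with nonempty interior.

**Theorem 3.** *Let $\mathcal P\subset[-3,3]^3$ be a nonempty set cut out by $N\ge1$ arbitrary linear inequalities, and let $u_{\mathcal P}(v)$ minimize $|u-v|$ on $\mathcal P$. With absolute constants $c,C>0$,*
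$$\operatorname{meas}\{v\in V_0:|\bar u(v)-u_{\mathcal P}(v)|\le t\}\le CNt^2\quad\forall t>0,\qquad\int_{V_0}|\bar u-u_{\mathcal P}|\,dv\ge cN^{-1/2}.$$

*Proof.* Let $v,v'\in V_0$ have the parameters $(x,s)$, $(x',s')$ and errors at most $t$. Suppose that $q=u_{\mathcal P}(v)$ and $q'=u_{\mathcal P}(v')$ have the same carrier in $\mathcal P$. Then $v-q=s\nu(x)+\pi(x)-q$ is orthogonal to $q'-q$. Hence $|\nu(x)\cdot(q'-q)|\le t|q'-q|$, and the same holds for $\nu(x')$. With $\delta=|x'-x|$, we obtain
$$2\delta^2\le(\nu(x')-\nu(x))\cdot(\pi(x')-\pi(x))\le2t\delta+2t|q'-q|\le2t\delta+2t(c\delta+2t).$$
Thus $\delta\le ct$, and each face of $\mathcal P$ accounts for a set of parameters $v$ of measure at most $ct^2$. By Euler's formula, $\mathcal P$ has at most $6(N+6)$ faces. This proves the first estimate. The second follows by choosing $t$ with $CNt^2=\frac12\operatorname{meas}V_0$. $\square$

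The standard scheme has $N\le ch^{-2}$. Together with Remark 3, this shows that its mean error is *exactly* of order $h$, whereas that of $(\mathrm{OCP}_{v,h})$ is $O(h^2)$.

The loss is not confined to rare parameters. Take $t=\eta h$, apply Fatou's lemma, and let $\eta\to0$. It follows that along any sequence of meshes, the error of the standard scheme is $o(h)$ only on a null subset of $V_0$.

**Example 2.** The order two in Theorem 2 cannot be improved. Let $m=1$, $-\Delta y=u$, and minimize $\int_\Omega y\,dx+\frac12(u-v)^2$ with inactive constraints. Let $y_1$ and $y_{h,1}$ be the states for $u=1$. By Galerkin orthogonality,
$$\bar u_h(v)-\bar u(v)=\int_\Omega(y_1-y_{h,1})\,dx=\|\nabla(y_1-y_{h,1})\|_{L^2}^2.$$
This is at least $ch^2$, since $\nabla y_{h,1}$ is piecewise constant and $\Delta y_1=-1$.

**Example 3.** Varying $v$ and $b$ need not make the active set finite. Let $\Omega=(-2,2)^2$, $K_1=[-1,1]^2$, and let $\chi\in C_c^\infty(\Omega)$ equal one near $K_1$. Choose the right-hand side of the Poisson equation so that $y_u=\chi\,(u_1+u_2|x|^2-|x|^4)$.

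On $U_{ad}=[-3,3]\times[0,2]$, the constraint $y_u\le b$ on $K_1$ means $u_1+u_2^2/4\le b$. For the objective $\frac12|u-v|^2$ and a nonempty open set of pairs $(v,b)$, the active set is the circle $|x|^2=\bar u_2/2$. It moves with $v$, and every nonnegative measure on it with the correct mass is a multiplier. Theorem 2 nevertheless applies.

## 5. Error estimates for a perturbed semi-infinite programming problem

**5.1. The programming problem and its perturbation.** From now on, no differential equation is involved. We consider $(\mathrm P_v)$ with arbitrary functions $f$, $\Phi$, $G_i$ that are $C^\star$ near $U_{ad}$ and $U_{ad}\times K_i$, respectively. Throughout, (A.4) holds, $b$ is regular, and the admissible set is nonempty.

Problem $(\mathrm P_{v,h})$ has the objective $f_{v,h}=f_h-v\cdot\Phi_h$ and the constraint functions $G_{h,i}$. We require:

**(A.6)** The functions $f_h$, $\Phi_h$, $G_{h,i}$ and their first $u$-derivatives are continuous. There are numbers $\alpha=\alpha(h)\to0$ as $h\to0$ such that, with $r_i=G_i-G_{h,i}$,
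$$\|f-f_h\|_{C^1(U_{ad})}+\|\Phi-\Phi_h\|_{C^1(U_{ad})}\le\alpha,$$
$$|r_i(u,x)|+|\nabla_ur_i(u,x)|\le\alpha,\qquad|r_i(u,x)-r_i(u,x')|\le\alpha|x-x'|$$
for all $u\in U_{ad}$ and $x,x'\in K_i$.

The index $h=0$ refers to the unperturbed problem, with $\alpha(0)=0$.

To unify the constraints, let $X$ be the disjoint union of $K_{k+1},\dots,K_\ell$ and of two copies of each of the points $K_1,\dots,K_k$. Put $G_h=G_{h,i}-b_i$ on $K_i$ for $i>k$, and $G_h=\pm(G_{h,i}-b_i)$ on the two copies of $K_i$ for $i\le k$. We write $G=G_0$. A *branch* is a subset of $X$ obtained by deleting one copy of each doubled point. The residual and the admissible set are
$$\rho_h(u)=\max\Big\{0,\max_{\xi\in X}G_h(u,\xi)\Big\},\qquad\mathcal F_h=\{u\in U_{ad}:\rho_h(u)=0\}.$$

**5.2. First-order optimality conditions.**

**Definition 2.** A point $u\in\mathcal F_h$ is *stationary* for $(\mathrm P_{v,h})$ if there are $r\in\{0,\dots,m\}$, points $\xi_1,\dots,\xi_r$ of one branch with $G_h(u,\xi_j)=0$, and $\mu_j\ge0$ such that
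$$\Big(\nabla f_{v,h}(u)+\sum_{j=1}^r\mu_j\nabla_uG_h(u,\xi_j)\Big)\cdot(w-u)\ge0\qquad\forall w\in U_{ad}.\tag{5.1}$$

By Carathéodory's theorem, any nonnegative combination of active gradients can be rewritten with linearly independent ones. The restriction to $r\le m$ and to one branch therefore loses nothing.

The next lemma collects standard consequences of regularity, cf. [3].

**Lemma 4.** *There are $\gamma,h_0>0$ such that the following holds for $0\le h\le h_0$.*

*(a) If $u\in U_{ad}$ and $\rho_h(u)\le\gamma$, then $\operatorname{dist}(u,\mathcal F_h)\le C\rho_h(u)$. In particular, $\mathcal F_h$ is nonempty and has Hausdorff distance at most $C\alpha$ from $\mathcal F_0$.*

*(b) Local solutions of $(\mathrm P_{v,h})$ are stationary.*

*(c) For $v$ in a compact box $V$, all multipliers in Definition 2 satisfy $\sum_j\mu_j\le M$, with $M>0$ independent of $v$ and $h$.*

*(d) Accumulation points, as $h\to0$, of stationary points of $(\mathrm P_{v,h})$ are stationary for $(\mathrm P_v)$.*

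*Proof.* We claim that $\gamma$ and $h_0$ can be chosen as follows. Whenever $h\le h_0$, $\rho_h(u)\le\gamma$ and $X'$ is a branch, some $\hat u\in U_{ad}$ satisfies
$$\nabla_uG_h(u,\xi)\cdot(\hat u-u)\le-\gamma\quad\text{for all }\xi\in X'\text{ with }G_h(u,\xi)\ge0.\tag{5.2}$$
Otherwise there are counterexamples with $\gamma_j\to0$, $h_j\to0$, $u_j\to u\in\mathcal F_0$ and a fixed branch. Take $\hat u$ for $u$ from Definition 1. Then (5.2) is violated at points $\xi_j$, and any accumulation point of these contradicts the choice of $\hat u$. We also arrange $\alpha(h)\le\gamma$ for $h\le h_0$.

(a) Let $c_0=\gamma/(1+\operatorname{diam}U_{ad})$, and let $w$ minimize $\rho_h+c_0|\cdot-u|$ on $U_{ad}$. Then $\rho_h(w)+c_0|w-u|\le\rho_h(u)$.

If $\rho_h(w)>0$, the maximizers of $G_h(w,\cdot)$ lie in one branch. By (5.2) and Danskin's formula, the directional derivative of $\rho_h$ at $w$ in the direction $\hat w-w$ is at most $-\gamma$. Since $c_0|\hat w-w|<\gamma$, this contradicts minimality. Hence $w\in\mathcal F_h$. The last assertion follows from $|\rho_h-\rho_0|\le\alpha$.

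(b) By (a), a local solution $u$ minimizes $f_{v,h}+\Lambda\rho_h$ locally on $U_{ad}$ if $\Lambda$ is large. By Danskin's formula, (2.3) applies to
$$S=\nabla f_{v,h}(u)+\Lambda\big(\{0\}\cup\{\nabla_uG_h(u,\xi):G_h(u,\xi)=0\}\big),$$
and (5.1) follows.

(c) Insert $w=\hat u$ from (5.2) in (5.1).

(d) By (c) and compactness of $X$, we may pass to the limit in Definition 2 along a subsequence. $\square$

**5.3. An estimate of Sard type.** We call a set or function *definable* if it belongs to the o-minimal structure $\mathbb R_{an}$. We use the following facts, see [5, Sections 2 and 4].

- **(F1)** Polynomials are definable, and so is the restriction to a polytope of a function analytic near it. Definability is preserved by Boolean operations and by quantification over real variables.
- **(F2)** A definable family of nonempty sets has a definable selection.
- **(F3)** If $\varphi(\lambda,t)$ is a definable real function with $t\in\mathbb R$, then the domain of $\varphi(\lambda,\cdot)$ splits into points and open intervals whose number is bounded independently of $\lambda$. On each interval, $\varphi(\lambda,\cdot)$ is $C^1$, monotone and of constant sign.

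**Theorem 4.** *Let $V\subset\mathbb R^p$ be a compact box, $Z\subset\mathbb R^N$ a polytope, and $\Psi$ a real $C^\star$ function near $V\times Z$. For $\varepsilon\ge0$ put*
$$E_\Psi(v,\varepsilon)=\max\{|\nabla_v\Psi(v,z)|:\ z\in Z,\ |\Psi(v,z)|\le\varepsilon,\ |\nabla_z\Psi(v,z)|\le\varepsilon\},$$
*with $\max\emptyset=0$. Then, with $\theta$ as in (2.2),*
$$\int_VE_\Psi(v,\varepsilon)\,dv\le C\varepsilon^\theta.\tag{5.3}$$
*Moreover, for almost every $v\in V$,*
$$E_\Psi(v,\varepsilon)\le C(v)\,\varepsilon^\theta\qquad\forall\varepsilon\ge0.\tag{5.4}$$

In the analytic case, (5.4) is a real relative of Teissier's idealistic Bertini theorem [18].

*Proof.* The function $E_\Psi$ is bounded, upper semicontinuous in $v$, and nondecreasing in $\varepsilon$. It suffices to consider small $\varepsilon>0$.

(i) *Definable families with one parameter.* Let $I$ be a compact interval, and let $P_\lambda(t,z)$ be $C^1$ near $I\times Z$. Suppose that $P_\lambda$ and its first derivatives on $I\times Z$ are definable jointly in $(\lambda,t,z)$. We claim that
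$$\int_IE_{P_\lambda}(t,\varepsilon)\,dt\le C\varepsilon\quad\text{for all }\lambda\text{ and all }\varepsilon>0.\tag{5.5}$$

By (F1) and (F2), we can select a maximizer $z(t)$ in the definition of $E_{P_\lambda}(t,\varepsilon)$, definably in $(\lambda,\varepsilon,t)$, wherever one exists. Apply (F3) to the components $z_j$ and to $(\partial_tP_\lambda)(t,z(t))$. Up to finitely many points, the domain of $z$ consists of a uniformly bounded number of intervals on which all $z_j$ are $C^1$ and monotone and $(\partial_tP_\lambda)(t,z(t))$ has constant sign.

On a compact subinterval $I'$ of one of them,
$$\int_{I'}E_{P_\lambda}\,dt=\Big|\int_{I'}\Big(\frac d{dt}P_\lambda(t,z(t))-\nabla_zP_\lambda\cdot z'(t)\Big)dt\Big|\le2\varepsilon+\varepsilon\sum_{j=1}^N\int_{I'}|z_j'|\,dt.$$
By monotonicity of the $z_j$, the right-hand side is at most $(2+N\operatorname{diam}Z)\varepsilon$. This proves (5.5).

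(ii) *The analytic case.* Define $E^j$ like $E_\Psi$, but maximizing $|\partial_{v_j}\Psi|$. Then $E_\Psi\le\sum_jE^j$. Apply (5.5) with $t=v_j$, taking the other components of $v$ as $\lambda$. Fubini's theorem gives (5.3) with $\theta=1$.

For fixed $v$, the function $E_\Psi(v,\varepsilon)/\varepsilon$ is definable. By (F3), it has a limit in $[0,\infty]$ as $\varepsilon\downarrow0$. By Fatou's lemma, this limit is finite almost everywhere, which gives (5.4).

(iii) *The smooth case.* Fix an integer $q\ge2$. Again let $t=v_j\in I$ and freeze the other components of $v$; all constants will be uniform in them. Cover $I\times Z$ by at most $c\delta^{-(N+1)}$ cubes of side $\delta=\varepsilon^{1/q}$ that meet it.

For a cube $B=(t_0,z_0)+\delta[0,1]^{1+N}$, let $P(\tau,\zeta)$ be the Taylor polynomial of degree $q-1$ of $\Psi(t_0+\delta\tau,z_0+\delta\zeta)$ at the origin. Its error in $C^1([0,1]^{1+N})$ is at most $c\delta^q=c\varepsilon$. At a point of $B$ with $|\Psi|\le\varepsilon$ and $|\nabla_z\Psi|\le\varepsilon$, we therefore have
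$$|P|\le c\varepsilon,\qquad|\nabla_\zeta P|\le c\varepsilon,\qquad\delta|\partial_t\Psi|\le|\partial_\tau P|+c\varepsilon.$$
Let $E^j_B$ be $E^j$ with the maximum restricted to points of $B$. The polynomials of degree at most $q-1$ form a definable family, with their coefficients as $\lambda$. Hence (5.5), applied on the unit cube, yields
$$\int_IE_B^j\,dt\le\int_0^1\big(E_P(\tau,c\varepsilon)+c\varepsilon\big)\,d\tau\le C\varepsilon.$$
Summing over the cubes and over $j$, and integrating over the frozen components, we get
$$\int_VE_\Psi(v,\varepsilon)\,dv\le C_q\,\varepsilon^{1-(N+1)/q}.$$
As $q$ is arbitrary, (5.3) holds for every $\theta<1$.

Consequently, $\sum_{i\ge0}2^{i\theta}E_\Psi(v,2^{-i})$ is integrable, hence finite almost everywhere, for every $\theta<1$. Monotonicity in $\varepsilon$ gives (5.4). Taking a sequence $\theta\uparrow1$ makes the null set independent of $\theta$. $\square$

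**5.4. Perturbation analysis.** Fix a compact box $V$, and let $M$ be as in Lemma 4. A *type* $\sigma$ consists of a face $F$ of $U_{ad}$, a number $r\le m$, and faces $F_1,\dots,F_r$ of the polytopes forming $X$. There are finitely many types. For each of them, define
$$Z_\sigma=F\times F_1\times\dots\times F_r\times[0,M]^r,\qquad\mathcal L_\sigma(v,z)=f_v(u)+\sum_{j=1}^r\mu_jG(u,\xi_j),$$
where $z=(u,\xi_1,\dots,\xi_r,\mu)$. We identify the affine hull of $Z_\sigma$ with a Euclidean space, so that $\nabla_z$ is the gradient along the faces.

The active points are variables of this Lagrange function, and only unperturbed data enter it. For two types, we double the variables:
$$\Psi_{\sigma\sigma'}(v,z,z')=\mathcal L_\sigma(v,z)-\mathcal L_{\sigma'}(v,z'),\qquad(z,z')\in Z_\sigma\times Z_{\sigma'}.$$
Then
$$\nabla_v\Psi_{\sigma\sigma'}(v,z,z')=\Phi(u')-\Phi(u).\tag{5.6}$$
By Theorem 4, the function $E=\max_{\sigma,\sigma'}E_{\Psi_{\sigma\sigma'}}$ satisfies (5.3) and (5.4).

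**Lemma 5.** *Let $v\in V$ and $0\le h\le h_0$. If $u$ is stationary for $(\mathrm P_v)$ and $u_h$ is stationary for $(\mathrm P_{v,h})$, then*
$$|u-u_h|\le C\,E\big(v,\ C\alpha+|f_v(u)-f_v(u_h)|\big),\tag{5.7}$$
$$|f_v(u)-f_v(u_h)|\le C\big(\alpha+|u-u_h|^2\big),\tag{5.8}$$
*with $C$ independent of $v\in V$.*

*Proof.* Let $\xi_j,\mu_j$ belong to $u_h$ according to Definition 2. Let $\sigma'$ be the type given by the carriers of $u_h,\xi_1,\dots,\xi_r$, and put $z_h=(u_h,\xi_1,\dots,\xi_r,\mu)\in Z_{\sigma'}$. We estimate the derivatives of $\mathcal L_{\sigma'}$ at $(v,z_h)$.

- By (5.1), the $u$-gradient of the perturbed Lagrange function is orthogonal to the carrier of $u_h$. By (A.6), the tangential $u$-gradient of $\mathcal L_{\sigma'}$ has norm at most $C\alpha$.
- The point $\xi_j$ maximizes $G_h(u_h,\cdot)$. The Lipschitz condition in (A.6) gives $G(u_h,\xi)-G(u_h,\xi_j)\le\alpha|\xi-\xi_j|$ on its carrier. Since $\xi_j$ is a relative interior point, the tangential gradient of $G(u_h,\cdot)$ at $\xi_j$ has norm at most $\alpha$.
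- The $\mu_j$-derivative is $G(u_h,\xi_j)=(G-G_h)(u_h,\xi_j)$, which has modulus at most $\alpha$.

Therefore
$$|\nabla_z\mathcal L_{\sigma'}(v,z_h)|+|\mathcal L_{\sigma'}(v,z_h)-f_v(u_h)|\le C\alpha.$$
For $u$, the same construction gives $\sigma$ and $z$ for which both terms vanish. At $(v,z,z_h)$, both $|\Psi_{\sigma\sigma'}|$ and $|\nabla_{(z,z')}\Psi_{\sigma\sigma'}|$ are thus at most $C\alpha+|f_v(u)-f_v(u_h)|$. Now (5.7) follows from (5.6) and (A.4).

For (5.8), put $l(w)=f_v(w)+\sum_j\mu_jG(w,\xi_j)$. By (5.1) and (A.6), $\nabla l(u_h)\cdot(u-u_h)\ge-C\alpha$. Since $G(u,\cdot)\le\alpha$, Taylor's formula gives
$$f_v(u)+M\alpha\ge l(u)\ge l(u_h)-C\alpha-C|u-u_h|^2\ge f_v(u_h)-C\alpha-C|u-u_h|^2.$$
As also $G(u_h,\cdot)\le\alpha$, the roles of $u$ and $u_h$ can be interchanged. $\square$

**Theorem 5.** *Under the assumptions of Section 5.1, statements (i) and (ii) of Theorem 2 hold for $(\mathrm P_v)$ and $(\mathrm P_{v,h})$, with $\alpha(h)^\theta$ in place of $h^{2\theta}$. The exceptional null set does not depend on the perturbation.*

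*Proof.* (i) Let $\bar u$ and $\bar u_h$ be global solutions for $v\in V$. By Lemma 4(a) and (A.6), the optimal values differ by at most $C\alpha$. Hence $|f_v(\bar u)-f_v(\bar u_h)|\le C\alpha$. Both points are stationary, so (5.7) gives
$$e_h(v)\le C\,E(v,C\alpha).\tag{5.9}$$
Integration and (5.3) prove (i).

(ii) We exhaust $\mathbb R^p$ by countably many boxes. It then suffices to consider a fixed $v\in V$ for which $E$ satisfies (5.4). This condition involves only unperturbed data. Constants may now depend on $v$, and we may assume $\theta>1/2$.

From (5.9) we get $e_h(v)\le C\alpha^\theta$. For $h=0$, this is the uniqueness of the global solution.

For stationary points $u$ and $u_h$, (5.7) and (5.8) yield
$$|u-u_h|\le C\alpha^\theta+C|u-u_h|^{2\theta}.$$
Since $2\theta>1$, there is $t_0>0$ such that
$$|u-u_h|\le t_0\quad\Longrightarrow\quad|u-u_h|\le2C\alpha^\theta.\tag{5.10}$$
For $h=0$, this shows that distinct stationary points of $(\mathrm P_v)$ are more than $t_0$ apart, so their number is finite. By Lemma 4(d), for small $h$ every stationary point of $(\mathrm P_{v,h})$ is within $t_0$ of one of them, and (5.10) applies.

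Finally, let $\bar u$ be a local solution of $(\mathrm P_v)$. Choose $0<t\le t_0$ such that $\bar u$ is optimal among the admissible points within distance $2t$, and let $B$ be the closed ball of radius $t$ around $\bar u$. Any other minimizer of $f_v$ on $\mathcal F_0\cap B$ would be a local solution and hence stationary, which is impossible.

By Lemma 4(a), $\mathcal F_h$ contains points converging to $\bar u$. Hence $f_{v,h}$ has a minimizer $\bar u_h$ on $\mathcal F_h\cap B$ for small $h$, and every accumulation point of these minimizers minimizes $f_v$ on $\mathcal F_0\cap B$. Thus $\bar u_h\to\bar u$. For small $h$, the point $\bar u_h$ is interior to $B$ and therefore a local solution of $(\mathrm P_{v,h})$. Estimate (5.10) completes the proof. $\square$

**Remark 4.** For $C^\infty$ programs, the mean value estimate of Theorem 5 can fail with $\theta=1$. Let $\chi\in C_c^\infty(1,2)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $[\frac54,\frac74]$. Put
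$$\alpha_j=2^{-j^2},\qquad\psi(t)=\tfrac12\sum_{j\ge j_0}\alpha_j\,\chi(2^jt)\sin^2(4^jt).$$
Then $\psi\in C^\infty$, and $|\psi''|\le\frac14$ if $j_0$ is large. Minimize $\frac12u_1^2-v\cdot u$ on $[-2,2]^2$ subject to $u_2\le0$ and $u_2-\psi(u_1)\le0$. For $v\in V=[0,1]\times[1,2]$, the solution is $(v_1,0)$.

Now add $\alpha_j$ to the second constraint function. The first component of a perturbed solution minimizes $\frac12(u_1-v_1)^2+v_2(\alpha_j-\psi(u_1))_+$, so that $|u_1-v_1|\le2\sqrt{\alpha_j}$. For large $j$ and $2^jv_1\in[\frac43,\frac53]$, it follows that $u_1-v_1=v_2\psi'(u_1)$. Hence $|u_1-v_1|\ge\frac45|\psi'(v_1)|$, and the integral of the error over $V$ is at least $c\,2^j\alpha_j$.

This example concerns Theorem 5. We do not know whether the loss occurs for the particular perturbation in Theorem 2.
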